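# Evaluating Circuits With Depth Two Game DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baum and Smith showed that it is #P-hard to compute exactly the mean value at the root of a negamax game DAG. This holds even if the leaves are independent fair 0-1 coins, the depth is 2, and every node other than the root has at most two successors. Their argument rests on Valiant's theorem about monotone 2-SAT, which was obtained by way of the permanent. We give a short proof of the same statement, assuming only the simulation of polynomial time computations by Boolean circuits. One construction, applied to each gate of a NOR circuit, yields a game DAG from whose mean the number of accepted inputs is recovered by taking one remainder.

## 1 Introduction

A game program that is unsure of the values of the leaves of its search can treat them as independent random variables. On a tree, the distribution at each position then follows easily from those at its successors. When different lines of play reach the same position, the tree becomes a directed acyclic graph (DAG), and the successors of a position need no longer be independent. [Baum and Smith 1998] gave an exact rule for this case, which takes exponential time in the worst case. They also proved that the problem is #P-hard, already for very restricted DAGs of depth 2.

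Their hardness proof is brief because it recognizes the problem as that of counting solutions of monotone 2-SAT. The work is done by [Valiant 1979b], where that problem is reached through the permanent, perfect matchings, and interpolation. Shorter routes have since been found, notably by [Laakkonen et al 2023] and, for 2-SAT, by [Bannach et al 2026]. Both start from a formula in conjunctive normal form (CNF) and replace its clauses by variables of weight −1, which must then be eliminated.

The present paper goes from a circuit to the game DAG in one step. We use NOR gates because half of the NOR rule, that a gate and one of its arguments are never both 1, is already a constraint that a depth 2 DAG can express. The other half we do not enforce at all. We only arrange that each violation of it multiplies the number of configurations by a large power of 2, so that violations are invisible in the low order bits of the count. This way of cancelling unwanted configurations comes from [Faben 2008] and [Laakkonen et al 2023]. What we add is that, applied directly to NOR gates, it is the whole proof.

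§2 fixes notation and states the one fact we assume. §3 recalls the propagation rule and proves the hardness theorem. §4 compares the proof with earlier ones.

## 2 The Model

In this section we describe game DAGs and the circuits that we will encode in them.

A *game DAG* is a finite DAG of positions, all reachable from a root. The players alternate, so all paths from the root to a given position have lengths of the same parity. The leaves have independent random values. Every other position is valued by *negamax*: its value is the maximum of the negatives of the values of its successors. A *configuration* is an assignment of values to the leaves.

A DAG of depth 2 can be specified by a list of sets of leaves. The root has one successor for each listed set $e$, and the successors of that position are the members of $e$. If leaf $u$ has value $x_u$, then

$$\text{value(root)}=\max_e\Big(-\max_{u\in e}(-x_u)\Big)=\max_e\,\min_{u\in e}x_u .$$

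Suppose that there are $L$ leaves, each a fair 0-1 coin. The root is 0 if every listed set contains a 0, and is 1 otherwise. Its mean is therefore

$$\mu=1-N/2^L, \tag{1}$$

where $N$ is the number of configurations in which **every listed set contains a 0**.

A *NOR circuit* is an acyclic circuit in which each gate has one or two *arguments*, these being inputs or earlier gates. A gate is 1 exactly when all its arguments are 0. One gate $o$ is the output, and it will be convenient to say that the circuit *accepts* when $o$ is **0**. We may assume that every input is an argument of some gate, by adding spare gates if necessary.

A function $f$ is in #P if $f(w)$ counts the strings $x\in\{0,1\}^{p(|w|)}$ satisfying $V(w,x)$, for some polynomial $p\ge1$ and polynomial time predicate $V$. A problem is #P-hard if every such $f$ can be computed in polynomial time with an oracle for it. We assume only the following textbook fact [Arora and Barak 2009, chapters 6 and 17]: given $w$, one can build in polynomial time a Boolean circuit that computes $x\mapsto V(w,x)$. Since NOR expresses NOT, OR, AND and the constants, we can take it to be a NOR circuit. After negating its output, this circuit accepts exactly $f(w)$ strings.

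## 3 Results on DAGs

We first recall how distributions are propagated exactly. This is Theorem 2 of [Baum and Smith 1998], and the rule is familiar for logic circuits from [Parker and McCluskey 1975]. We claim nothing new for it, and the hardness proof does not use it.

Let $X_v$ be the value of position $v$ as seen by the player at the root, that is, the negamax value with its sign reversed at odd depths. Give each leaf $j$ a variable, and put $P_j=z_j$. At other positions put $P_v=\prod_u P_u$ if the depth is odd and $P_v=1-\prod_u(1-P_u)$ if it is even, where $u$ runs over the successors of $v$. Let $\widehat P_v$ be obtained by expanding $P_v$ and lowering every positive exponent to 1.

**Theorem 1.** *In a game DAG with independent leaves, $\mathrm{Prob}(X_v\ge t)$ is the value of $\widehat P_v$ at $z_j=\mathrm{Prob}(X_j\ge t)$. The same holds with $>$ in place of $\ge$ throughout.*

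**Proof.** Let $I_v$ be the indicator of $X_v\ge t$ (or of $X_v>t$). Since $X_v$ is the minimum over its successors at odd depths and the maximum at even depths, induction shows that $I_v$ is $P_v$ evaluated at the leaf indicators. As $I_j^2=I_j$, we may replace $P_v$ by $\widehat P_v$. Now take expectations. Each monomial is a product of independent factors. QED.

The expansion can have exponentially many terms. We now come to the main result, Theorem 3 of [Baum and Smith 1998], which shows that no polynomial time method exists unless P=NP.

**Theorem 2.** *Computing exactly the mean value of the root of a negamax game DAG is #P-hard. It remains so when the leaves are independent fair 0-1 coins, the depth is 2, and every node other than the root has at most two successors. One oracle call suffices.*

**Proof.** Take a NOR circuit with $n$ inputs and output gate $o$, and let $A$ be the number of strings it accepts. By §2 it is enough to find $A$. Put $k=n+1$.

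Make one leaf for each input and each gate. For each gate make $k$ more leaves, called its *guards*. List the following sets:

- (a) $\{g,u\}$, for each gate $g$ and each argument $u$ of $g$;
- (b) $\{y,u\}$, for each guard $y$ of a gate $g$, where $u$ is $g$ or an argument of $g$;
- (c) $\{o\}$.

This specifies a DAG of the required kind, built in polynomial time. We count the $N$ configurations in which every listed set contains a 0.

First label the inputs and gates so that the sets (a) and (c) each contain a 0. Call a gate *faulty* if it and all its arguments are labelled 0. By (a), a gate labelled 1 obeys the NOR rule. A gate labelled 0 obeys it exactly when it is not faulty. So a labelling with no faulty gate is a correct run of the circuit, and by (c) an accepting one. Conversely, every accepting run is such a labelling. A run is determined by its input, so there are exactly $A$ labellings with no faulty gate.

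Now label the guards. If a gate is not faulty, then it or one of its arguments is 1, and (b) forces all its guards to be 0. If it is faulty, its $k$ guards are free. Thus a labelling with $j$ faulty gates has exactly $2^{kj}$ completions, and

$$N\equiv A \pmod{2^k}.$$

Since $0\le A\le 2^n<2^k$, equation 1 shows that $A$ is the remainder of $2^L(1-\mu)$ on division by $2^k$. QED.

**Example.** Let $g=\mathrm{NOR}(a,b)$ and $o=\mathrm{NOR}(g)$, so that only $a=b=0$ is accepted. Here $k=3$ and $L=10$, and (c) forces $o=0$. If $g=1$ then $a=b=0$ and no gate is faulty. If $g=0$ then $o$ is faulty, and $g$ is also faulty for one of the four choices of $(a,b)$. Hence $N=1+3\cdot 8+64=89$ and $\mu=935/1024$. The remainder of 89 on division by 8 is 1, as it should be.

For the DAGs of Theorem 2, the integer $2^L\mu$ counts the configurations with root value 1. It is thus a #P function, and so is #P-complete. We also recover the remark of Baum and Smith about the sign of the mean.

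**Corollary 3.** *Deciding whether the mean of the root is positive is #P-hard, for DAGs of the shape in Theorem 2 whose independent leaves each take two rational values with equal probability.*

**Proof.** At depth 2, subtracting $t$ from every leaf subtracts $t$ from the root. Taking $t=(i+\frac12)/2^L$ for an integer $i$, the sign of the new mean tells whether $2^L\mu>i$. Binary search finds the integer $2^L\mu$ with at most $L+1$ such questions. QED.

## 4 Discussion

The number $N$ in the proof counts the independent sets of the graph whose edges are the pairs (a) and (b), with the vertex $o$ deleted. So the argument also proves Valiant's theorem that counting independent sets, or equivalently solutions of monotone 2-SAT, is #P-hard. The original proof [Valiant 1979a, 1979b] needs the hardness of the permanent, the removal of its weights, and an interpolation to pass from perfect matchings to all matchings. Another route avoids the permanent. It encodes solutions as independent sets of a prescribed size, and then separates the sizes by cloning vertices; see [Hoffmann 2010], which also traces the history of cloning. Our guards are clones, but we never need to separate sizes.

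The closest earlier proof of the full statement is that of [Laakkonen et al 2023], written in the ZH-calculus. It starts from a CNF formula and has two stages. The first (their Lemmas 2 and 3) replaces clauses by variables of weight −1, and simulates that weight modulo $2^n+1$. This leaves a 2-CNF formula with negations. The second (their Lemma 5) removes the negations with another gadget, working modulo a power of 2. The choice of a power of 2 exceeding the count, and the enforcement of a NOT gate modulo that power, should be credited to them. Our proof can be viewed as extending their second stage from NOT to NOR. As NOR is universal, this makes both their first stage and the preliminary conversion of the circuit to CNF unnecessary.

The proof of [Bannach et al 2026] for 2-SAT also begins with a CNF formula, and introduces weights ±1 by inclusion-exclusion. It then encodes the sign by parity constraints, builds two formulas, and uses a symmetry between them to drop their long clauses. The answer is the difference of two counts. Our proof has no signs to keep track of, uses one count, and reaches the monotone case that Theorem 2 requires.

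Guards themselves appear in [Faben 2008, Lemma 3.4 and Theorem 3.5], for counting independent sets modulo a fixed integer. The name is from the parity argument of [Dell et al 2014]. Faben's parity graph starts from a CNF formula. It has an adjacent pair of literal vertices and a guard for each variable, and a guard for each clause. Taking $n+1$ copies of each of his guards would give another proof of Theorem 2. Working with gates dispenses with the formula, with the doubling of variables into literals, and with the separate treatment of variables and clauses. The underlying split of the NOR rule into two halves is also old. It is the description of the lost positions of an acyclic game as a set that is both independent and absorbing, which goes back to [von Neumann and Morgenstern 1944].

Our reduction has two limitations, neither of which affects the theorem. A circuit with $n$ inputs and $s$ gates gives a DAG of size of order $ns$, so we do not obtain the tight exponential lower bounds for which linear size reductions are designed [Dell et al 2014]. And since the answer lies in the low order bits of $N$, the proof concerns exact evaluation only. The mean can still be estimated to within a small additive error by sampling configurations.

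## References

[Arora and Barak 2009] S. Arora, B. Barak: *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[Bannach et al 2026] M. Bannach, E. D. Demaine, T. Gomez, M. Hecher: A novel reduction from #SAT to #2SAT based on symmetry: simply drop the large clauses, Proc. SIAM Symposium on Simplicity in Algorithms (2026) 254-265.

[Baum and Smith 1998] E. B. Baum, W. D. Smith: Propagating distributions up directed acyclic graphs, NEC Research Institute, July 1998.

[Dell et al 2014] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, M. Wahlén: Exponential time complexity of the permanent and the Tutte polynomial, ACM Transactions on Algorithms 10 (2014); arXiv:1206.1775.

[Faben 2008] J. Faben: The complexity of counting solutions to Generalised Satisfiability Problems modulo k, arXiv:0809.1836.

[Hoffmann 2010] C. Hoffmann: Exponential time complexity of weighted counting of independent sets, IPEC 2010; arXiv:1007.1146.

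[Laakkonen et al 2023] T. Laakkonen, K. Meichanetzidis, J. van de Wetering: Picturing counting reductions with the ZH-calculus, QPL 2023; arXiv:2304.02524.

[Parker and McCluskey 1975] K. P. Parker, E. J. McCluskey: Probabilistic treatment of general combinational networks, IEEE Transactions on Computers C-24 (1975) 668-670.

[Valiant 1979a] L. G. Valiant: The complexity of computing the permanent, Theoretical Computer Science 8 (1979) 189-201.

[Valiant 1979b] L. G. Valiant: The complexity of enumeration and reliability problems, SIAM J. Computing 8 (1979) 410-421.

[von Neumann and Morgenstern 1944] J. von Neumann, O. Morgenstern: *Theory of Games and Economic Behavior*, Princeton University Press, 1944.
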